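\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\PT}{\mathcal{P}_{T}}
\newcommand{\PTp}{\mathcal{P}_{T^\perp}}
\newcommand{\pE}{\mathsf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\LI}{\textsc{Leverage-Impute}}

\begin{document}
\title{\bf Matrix Completion with Arbitrarily Placed\\ Missing Entries and Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a matrix from noisy entries when neither the missing entries nor the outliers are placed at random. The difficulty is measured by two regression leverages: the largest share of a vector in the column space that can be lost in one column, and the corresponding share for rows. We show that a semidefinite program recovers every matrix whose two leverages sum to less than one, with a noise amplification that does not depend on the dimension. Without outliers it runs in polynomial time at every rank. With outliers it does so at bounded rank, and at every rank under explicit incoherence or moment bounds. The threshold is sharp. Identifiability can fail when both leverages equal one half, and completion is NP-hard just above that value. Nuclear norm methods, including the Huber criterion of Wong and Lee, can fail even when both leverages tend to zero. Alternating them with the new program gives the complete-data error rate under random noise, and allows sparse sampling with any fraction of random outliers below one half.

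\medskip\noindent
{\it Keywords: clustered missingness, leverage, robust methods, semidefinite programming, stable recovery}

\noindent
{\it Running title: Arbitrary Missing Entries and Outliers}
\end{abstract}

\section{Introduction}

A partially observed matrix can often be reconstructed if its rank is low. Cand\`es and Recht (2009) proved that nuclear norm minimization does this exactly when the observed positions are uniformly random. Cand\`es and Plan (2010) proved that it is also {\em stable}, meaning that its error is proportional to the noise level. For random positions there is now a detailed theory, which covers gross errors (Cand\`es et al., 2011), optimal statistical rates (Chen et al., 2021) and optimal sample sizes (Yan et al., 2026).

Wong and Lee (2017) treat missing entries, noise and outliers together by combining the Huber loss with the nuclear norm. They prove stability under uniform sampling, with a noise amplification of order $\sqrt{n/p}$ for an $n\times n$ matrix sampled at rate $p$. Their inpainting experiment also removes pixels in patches, and they point out that their theorem does not apply there. In their satellite image over a quarter of the pixels are missing for physical reasons. These examples raise the question studied here. If the damage may sit anywhere, and may depend on the matrix, how much of it can be repaired efficiently?

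Three lines of work give partial answers. The first allows arbitrary positions but only $O(n/(\mu r))$ of them in each row and column, where $r$ is the rank and $\mu$ the incoherence (Chandrasekaran et al., 2011; Hsu et al., 2011; Chen et al., 2013). The permitted fraction therefore vanishes as the rank grows. The second asks the pattern to share spectral or limiting properties with a random one (Bhojanapalli and Jain, 2014; Chatterjee, 2020; Lee et al., 2023). The third studies identifiability of generic matrices, without a general efficient algorithm (Kir\'aly et al., 2015; Pimentel-Alarc\'on et al., 2016; Ashraphijuo et al., 2017; Garamv\"olgyi et al., 2025).

The closest work is by Liu et al.\ (2021). Their relative condition number is one minus the larger of our two leverages, in the case without outliers. Wang (2024) adds random outliers under a further isometry assumption. To our knowledge Liu et al.\ also assert that nuclear norm minimization is exact once their number exceeds $3/4$. Theorem~\ref{thm:fail} below is a counterexample to every assertion of that form, whatever the constant.

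Our main contribution is an estimator that succeeds whenever the two leverages sum to less than one (Theorem~\ref{thm:stable}). It needs no randomness, no condition on the singular values and no knowledge of the noise level. Without outliers it needs no assumption on rank or incoherence either. An oracle that knows the column space already needs the first leverage to be below one, and likewise for rows, so our condition is within a factor of two of what is necessary for each individual matrix. That factor cannot be improved (Theorem~\ref{thm:sharp}). We know of no earlier result that locates this threshold or attains it efficiently.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:theory} states their guarantees and the matching negative results. Section~\ref{sec:ex} treats clustered and data-dependent patterns, and Section~\ref{sec:con} concludes. Proofs are in the appendix.

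\section{Matrix Completion without a Sampling Model}\label{sec:model}

Let $L_0$ be an $n_1\times n_2$ matrix of rank $r\ge1$ with singular value decomposition $U\Sigma V^\top$. Put $n=\max\{n_1,n_2\}$ and $[m]=\{1,\dots,m\}$. We write $|\cdot|$ for the Euclidean norm of a vector. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The letter $C$ denotes numerical constants.

The data are
\begin{equation}\label{eq:model}
X_{ij}=(L_0+S_0+N)_{ij},\qquad (i,j)\in\Omega .
\end{equation}
Both $S_0$ and $N$ are supported on $\Omega$. The outlier matrix $S_0$ has at most $s$ nonzero entries in each row and column, and the noise obeys $\|N\|_F\le\delta$. Apart from this, $\Omega$, $S_0$ and $N$ are arbitrary. Let $\PO$ set the entries outside $\Omega$ to zero. Let $M_j\subseteq[n_1]$ and $M^i\subseteq[n_2]$ be the missing positions in column $j$ and row $i$.

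The {\em leverage} of a set $A$ of coordinates on a subspace $\cU$ is
\[
h(\cU,A)=\max\Big\{\sum_{a\in A}x_a^2:\ x\in\cU,\ |x|\le1\Big\}.
\]
It is the largest eigenvalue of the $A\times A$ block of the orthogonal projector (the hat matrix) onto $\cU$. Define
\[
h_1(s)=\max_j\max_{|S|\le2s}h(\operatorname{col}L_0,\,M_j\cup S),\qquad
h_2(s)=\max_i\max_{|S|\le2s}h(\operatorname{row}L_0,\,M^i\cup S).
\]
As in coding theory, an outlier counts as two missing entries.

If $h_1(s)=1$, some nonzero $x$ in the column space is supported on a set $M_j\cup S$. Then $L_0$ and $L_0+xe_j^\top$ can produce the same data, so even knowing the column space does not help. The same holds for $h_2$.

In the other direction, suppose that $L_0$ and $L$ explain the same noiseless data, and that both have leverages at most $\alpha_1$ and $\alpha_2$. Let $H=L-L_0$, and let $P$ project onto the column space of $L$. Then $(I-P)H(I-VV^\top)=0$, and hence
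\begin{equation}\label{eq:ident}
\|H\|_F^2\le\|PH\|_F^2+\|HV\|_F^2\le(\alpha_1+\alpha_2)\|H\|_F^2 .
\end{equation}
So $\alpha_1+\alpha_2<1$ gives uniqueness. The class of matrices with small leverages is not convex, however, and (\ref{eq:ident}) does not say how to find $L_0$.

\section{Algorithms}\label{sec:alg}

\subsection{A Semidefinite Program}

The program imputes each row by a collection of moments instead of a single vector. It also carries a matrix $P$ that stands for the projector onto the column space. Its key constraint says that any vector which fits column $j$ of the data, but is far from the imputed column, must be far from the column space. This statement is jointly convex in $P$ and the moments.

Fix an integer $d$ with $1\le d\le s$, or $d=0$ if $s=0$. We work with functions of a candidate row or column $z\in\R^m$ and a vector of outlier flags $b\in\{0,1\}^m$ with $\sum_ab_a\le s$. Let $\cF_d$ be the functions that are affine in $z$ and of degree at most $d$ in $b$, with $\cF_{-1}=\{0\}$. Let $\cC_d$ be the cone of finite sums of functions of the forms
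\[
f^2\quad(f\in\cF_d)\qquad\text{and}\qquad \Big(s-\sum_ab_a\Big)f^2\quad(f\in\cF_{d-1}).
\]
A {\em pseudo-expectation} is a linear functional $\pE$ on the span of $\{ff':f,f'\in\cF_d\}$ with $\pE1=1$ and $\pE\ge0$ on $\cC_d$. Membership in $\cC_d$ and being a pseudo-expectation are semidefinite constraints of size $n^{O(d+1)}$. When $s=0$ the flags disappear. Then $\cC_0$ is the cone of nonnegative quadratic polynomials, and a pseudo-expectation is just a mean vector with a covariance matrix.

The trimmed misfits of row $i$ and column $j$ are
\[
R^i(z,b)=\sum_{j\notin M^i}(1-b_j)(z_j-X_{ij})^2,\qquad
R_j(z,b)=\sum_{i\notin M_j}(1-b_i)(z_i-X_{ij})^2 .
\]
Choose $\alpha_1,\alpha_2\ge0$ with margin $g=1-\alpha_1-\alpha_2>0$, and put $\eta=g/4$ and $\theta=\alpha_1+\eta$. The variables are a pseudo-expectation $\pE_i$ for each row, a symmetric $n_1\times n_1$ matrix $P$, and numbers $\lambda_j\ge0$. Write $Y_{ij}=\pE_iz_j$ and $G=\sum_i\pE_i[zz^\top]$. The program is
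\begin{align}
\text{minimize}\quad&\Phi=\sum_i\pE_iR^i+\sum_j\lambda_j\label{eq:obj}\\
\text{subject to}\quad&\begin{pmatrix}P&Y\\Y^\top&G\end{pmatrix}\succeq0,\label{eq:lmi}\\
&z^\top(I-P)z-(1-\theta)\big(|z|^2-2z^\top Y_{\cdot j}+G_{jj}\big)+\frac2\eta(R_j+\lambda_j)\in\cC_d\quad\text{for all }j.\label{eq:col}
\end{align}
The estimate $\hat L$ is the matrix $Y$ at a minimizer. We call this procedure \LI.

Constraint (\ref{eq:lmi}) is the matrix perspective inequality of Bertsimas et al.\ (2023), which Cory-Wright and Pauphilet (2025) combine with row-wise second moments. Relaxing outlier flags by sums of squares, so that an identifiability proof becomes an algorithm, is due to Hopkins and Li (2018) and Kothari et al.\ (2018). The new element is (\ref{eq:col}), which replaces all penalties and bounds on the rank.

\subsection{Integration with Nuclear Norm Methods}

With $s=0$, \LI\ can be alternated with a method that cleans the observed entries. The first scheme is meant for random noise.

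\medskip\noindent{\bf Algorithm 1.} Start from $Z^{(0)}=0$. Given $Z^{(k)}$:
\begin{enumerate}
\item Let $W$ be a best rank-$r$ approximation of $Z^{(k)}$.
\item Let $Y$ minimize $\frac12\|\PO(X-Y)\|_F^2+\gamma\|Y-W\|_*$.
\item Obtain $Z^{(k+1)}$ by applying \LI\ to the entries of $Y$ in $\Omega$.
\end{enumerate}
Step 2 is {\sc Soft-Impute} (Mazumder et al., 2010) applied to $X-W$.

The second scheme is meant for a known set $M$ of unobservable entries, outside of which the data are sparsely sampled and contaminated at random. Let $\phi_c$ be the Huber function, scaled to equal $x^2/(2c)$ for $|x|\le c$ and $|x|-c/2$ otherwise, with $\phi_0(x)=|x|$.

\medskip\noindent{\bf Algorithm 2.} Assign every row and column independently and uniformly to one of $K$ groups. This cuts a matrix $H$ into $K^2$ tiles $H_t$. Put $\|H\|_\square=\sum_t\|H_t\|_F$ and $Z^{(0)}=0$. Given $Z^{(k)}$:
\begin{enumerate}
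\item Let $Y$ minimize
\begin{equation}\label{eq:anchor}
\sum_{(i,j)\in\Omega}\phi_c(X_{ij}-Y_{ij})+\gamma\|Y\|_*+2\gamma\kappa\|Y-Z^{(k)}\|_\square .
\end{equation}
\item Obtain each tile of $Z^{(k+1)}$ by applying \LI, with parameters $\alpha_1+g/4$ and $\alpha_2+g/4$, to the entries of that tile of $Y$ outside $M$.
\end{enumerate}
With $\kappa=0$, (\ref{eq:anchor}) is the criterion of Wong and Lee (2017) up to scaling. The last term ties the solution to the previous imputation.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Stable Recovery}

Let $u_a$ and $v_a$ be the rows of $U$ and $V$. We say that $L_0$ is $\mu$-incoherent if $|u_a|^2\le\mu r/n_1$ and $|v_a|^2\le\mu r/n_2$ for all $a$. Let $\nu$ bound the variance of quadratic forms in these rows:
\[
\frac1{n_1}\sum_a\big(n_1u_a^\top Au_a-\tr A\big)^2\le\nu\|A\|_F^2\quad\text{for all }A\in\R^{r\times r},
\]
and likewise for $V$. Put $\omega_k=\min\{s\mu r/n_k,\ s/n_k+\sqrt{s\nu/n_k}\}$. These quantities enter only case (c) below.

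\begin{thm}[Stable Recovery]\label{thm:stable}
Suppose that one of the following holds for both $k=1$ and $k=2$:
\begin{enumerate}
\item[(a)] $d=s$ and $h_k(s)\le\alpha_k$;
\item[(b)] $d\ge1$ and $h_k(s)+r/\sqrt d<\alpha_k$;
\item[(c)] $d\ge1$ and $h_k(0)+2\omega_k\le\alpha_k$.
\end{enumerate}
Then, for all data obeying (\ref{eq:model}), the program (\ref{eq:obj})--(\ref{eq:col}) has a feasible point with $\Phi\le2\delta^2$, and every feasible point satisfies $\|Y-L_0\|_F^2\le16(\Phi+2\delta^2)/g^2$. In particular,
\[
\|\hat L-L_0\|_F\le\frac{8\delta}{1-\alpha_1-\alpha_2}.
\]
\end{thm}

The proof is in Appendix~\ref{app:stable}. Appendix~\ref{app:time} shows that the bound is attained up to any additive error $\zeta$ in time polynomial in $n^{d+1}$, the input length and $\log(1/\zeta)$. We ignore this numerical error from now on. The three cases have the following consequences.

\begin{itemize}
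\item Without outliers, every matrix with $h_1(0)+h_2(0)<1$ is recovered in polynomial time, whatever its rank.
\item With outliers, every matrix with $g_0=1-h_1(s)-h_2(s)>0$ is recovered with error at most $16\delta/g_0$ by a program of size $n^{O(r^2/g_0^2)}$. To see this, take $\alpha_k=h_k(s)+g_0/4$ and $d=\min\{s,\lfloor16r^2/g_0^2\rfloor+1\}$.
\item In case (c) we may take $d=1$, so the time is polynomial at every rank. For example, an $n\times n$ matrix with at most $t$ missing entries and $s$ outliers in each row and column is recovered as soon as
\begin{equation}\label{eq:count}
t+2s<\frac{n}{2\mu r}.
\end{equation}
\end{itemize}

The estimate $\PO(X-\hat L)$ of $S_0$ has error at most $(1+8/g)\delta$. The theorem also covers a target $X_0$ of full rank, such as an image. Any approximation error can be moved into $N$, so $\|\hat L-X_0\|_F\le(1+8/g)\|X_0-L_0\|_F+8\delta/g$ for every $L_0$ that meets the hypothesis.

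\subsection{Sharpness}

\begin{thm}[The Threshold]\label{thm:sharp}
\begin{enumerate}
\item[(a)] Let $\mu,r\ge1$ and $t,s\ge0$ be integers with $n=2\mu r(t+2s)>0$. There is a pattern with at most $t$ missing entries in each row and column on which two distinct $\mu$-incoherent $n\times n$ matrices of rank $r$ produce the same data with $\delta=0$. Both have $h_1(s),h_2(s)\le1/2$.
\item[(b)] Fix $\varepsilon>0$ and let $s=\delta=0$. It is NP-hard to distinguish data that have a completion with $h_1(0),h_2(0)\le1/2+\varepsilon$ from data that have no completion with $h_1(0),h_2(0)<1$. In the first case it is also NP-hard to approximate such a completion to inverse polynomial accuracy.
\end{enumerate}
\end{thm}

Thus the constant in (\ref{eq:count}) is exact. Without outliers, the complexity of completion changes from polynomial to NP-hard as the leverages cross one half. Hardness for incoherent matrices was studied by Hardt et al.\ (2014), without a condition on leverage. The proof is in Appendix~\ref{app:sharp}.

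The next result shows that a new estimator is needed.

\begin{thm}[Failure of the Nuclear Norm]\label{thm:fail}
Let $k\ge1$, $n=8^k$ and $\varepsilon=e^{-k/400}$. There are a $1$-incoherent $n\times n$ matrix $L_0$ and a pattern with $n^{1/3}$ missing entries in each row and column such that $h_1(0),h_2(0)\le\varepsilon$ and the following holds. With no noise and no outliers, every completion $\hat Y$ of minimum nuclear norm satisfies
\[
\|\hat Y\|_*\le\frac{\varepsilon}{1-\varepsilon}\|L_0\|_* .
\]
So does every minimizer of (\ref{eq:anchor}) with $\kappa=0$, for all $\gamma>0$ and $c\ge0$.
\end{thm}

The relative error of these estimators in nuclear norm tends to one, while \LI\ is exact for large $k$. The proof is in Appendix~\ref{app:fail}.

\subsection{Random Noise, Sampling and Outliers}

Theorem~\ref{thm:stable} treats the noise as adversarial. Random noise can be averaged out, even though the pattern remains arbitrary.

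\begin{thm}[Random Noise]\label{thm:noise}
Let $s=0$, $h_1(0)\le\alpha_1$ and $h_2(0)\le\alpha_2$. Take $\gamma>0$ with $\gamma\ge\|N\|$, and put $\Delta_*=725\sqrt r\,\gamma/g^2$. The iterates of Algorithm 1 satisfy
\[
\|Z^{(k)}-L_0\|_F\le\Delta_*\big(\|L_0\|_F/\Delta_*\big)^{2^{-k}} .
\]
\end{thm}

For independent centered $\sigma$-subgaussian noise on a fixed $\Omega$, we have $\|N\|\le C\sigma\sqrt n$ with probability at least $1-e^{-n}$. The error is then $O(\sigma\sqrt{nr}/g^2)$. For fixed $g$ this is the usual minimax rate for a completely observed matrix.

The last theorem places an arbitrary set of holes on top of the random model of Wong and Lee. ``With high probability'' means with probability $1-O(n^{-10})$.

\begin{thm}[Sparse Sampling and Random Outliers]\label{thm:random}
Let $L_0$ be $n\times n$ and $\mu$-incoherent. Let $M$ be any set of entries whose leverages, computed with $M$ as the missing set and $s=0$, are at most $\alpha_1$ and $\alpha_2$. Suppose that each entry outside $M$ is observed with probability $p$, and that each observed entry is an outlier with probability $\tau<1/2$, all independently. Assume that
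\begin{equation}\label{eq:sample}
np\ge\frac{C(\mu r\log n)^3}{g^6(1-2\tau)^2}.
\end{equation}
Run Algorithm 2 with $K=\lfloor g^2n/(C_0\mu r\log n)\rfloor$, $\kappa=2\sqrt{\mu r}/K$ and $\gamma=C_0\sqrt{np\log n}$, where $C_0$ is a large numerical constant. With high probability, for all outlier values, all $N$, all $c\ge0$ and all $k$,
\[
\|Z^{(k)}-L_0\|_1\le2^{1-k}n\|L_0\|_F+\frac{C\mu r\log n}{g^3(1-2\tau)}\cdot\frac{\|N\|_1+c|\Omega|}{p}.
\]
\end{thm}

With $N=0$ and $c=0$ the iterates converge linearly to $L_0$. The leverage of the holes and the outlier rate may both be arbitrarily close to one half. Theorems~\ref{thm:noise} and~\ref{thm:random} are proved in Appendices~\ref{app:noise} and~\ref{app:random}.

\section{Clustered and Data-Dependent Patterns}\label{sec:ex}

In this section $n_1=n_2=n$. We first return to the clustered mechanism that motivated the paper.

\begin{prop}[Patches]\label{prop:patch}
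Let $L_0$ be $\mu$-incoherent. Let the missing set be a union of independent random patches of any shape, each with at most $\ell$ entries in any row or column. Suppose that the expected number of patches covering any given entry is at most $q\le1$. Then, with high probability,
\[
h_1(0),\,h_2(0)\le q+C\sqrt{\ell\mu r\log n/n}.
\]
\end{prop}

The proof is in Appendix~\ref{app:patch}. For any fixed $q<1/2$, our theorems thus allow patches whose width $\ell$ is a small multiple of $n/(\mu r\log n)$. Only the logarithm could be improved, because one patch of width $n/(\mu r)$ can hide an entire block of a $\mu$-incoherent block diagonal matrix.

Next suppose that every $x$ in the row or column space satisfies $\sum_ax_a^4\le B|x|^4/n$. By the Cauchy--Schwarz inequality, every set of $t$ coordinates has leverage at most $\sqrt{Bt/n}$. So any fewer than $n/(4B)$ entries of each row and column may be missing, for example the largest ones. In the same way, bounded $\nu$ allows a constant fraction of adversarial outliers through case (c) of Theorem~\ref{thm:stable}. Neither fraction depends on the rank. For Gaussian factors of any fixed rank, the law of large numbers gives $B\to3$ and $\nu\to2$ as $n\to\infty$.

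\section{Concluding remarks}\label{sec:con}

Two leverages decide how much arbitrarily placed damage can be repaired. When both are below one half, a convex program recovers the matrix stably. At one half identifiability can fail, and beyond it the problem is NP-hard.

Two limitations remain. First, for adversarial outliers at unbounded rank, we obtain polynomial time under the additional bounds of case (c), not under the leverage condition alone. Some such restriction may be necessary. If $x$ is an $s$-sparse unit vector orthogonal to the columns of $U$, then the projector $UU^\top+xx^\top$ is a valid input with $L_0=UU^\top$. Recovering $L_0$ finds a sparse vector planted in a subspace, a task believed to be hard when $s$ is proportional to $n$ and $r\gg\sqrt n$ (Mao and Wein, 2021). This is evidence, not a proof. Second, Theorem~\ref{thm:random} requires $M$ to be known, and we do not claim that the cubic dependence in (\ref{eq:sample}) is optimal.

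\appendix
\section{Technical Details}

\subsection{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

Let $\cU\subseteq\R^m$ have orthogonal projector $\Pi$, and let $A\subseteq[m]$. We say that $\alpha$ is {\em certified} for $(\cU,A)$ if
\begin{equation}\label{eq:cert}
\alpha|\Pi z|^2-\sum_{a\in A}(\Pi z)_a^2-\sum_{a\notin A}b_a(\Pi z)_a^2\in\cC_d .
\end{equation}
We use freely that $b_a^2=b_a$ and that $\cC_d$ is invariant under translations of $z$.

\begin{lem}\label{lem:cert}
In each case of Theorem~\ref{thm:stable}, and for all $|S|\le s$, $\alpha_1$ is certified for $(\operatorname{col}L_0,M_j\cup S)$ and $\alpha_2$ is certified for $(\operatorname{row}L_0,M^i\cup S)$.
\end{lem}

\begin{proof}
By symmetry we treat columns. Put $A=M_j\cup S$, $w=U^\top z$ and
\[
Q(w,b)=\sum_{a\in A}(u_a^\top w)^2+\sum_{a\notin A}b_a(u_a^\top w)^2 .
\]
Define the cone $\mathcal K$ like $\cC_d$, but with $f$ linear in $w\in\R^r$. It suffices to show that $\alpha_1|w|^2-Q\in\mathcal K$.

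{\em Case (a).} For each admissible $b$, the quadratic form $\alpha_1|w|^2-Q$ is nonnegative, and hence is a sum of squares. The indicator of a single admissible $b$ has degree at most $s=d$, since monomials of higher degree vanish on the domain. Multiply by these indicators and add.

{\em Case (b).} We use the conditioning technique of Barak et al.\ (2011); see also Brand\~ao and Harrow (2013). Write $b^J=\prod_{a\in J}b_a$. The cone $\mathcal K$ lies in the span of the functions $w_kw_lb^Jb^{J'}$ with $|J|,|J'|\le d$. The identity
\begin{equation}\label{eq:unit}
w_k^2+w_l^2\pm2w_kw_lb^Jb^{J'}=(w_kb^J\pm w_lb^{J'})^2+(w_k-w_kb^J)^2+(w_l-w_lb^{J'})^2
\end{equation}
shows that $|w|^2$ is an interior point of $\mathcal K$ in this span. Suppose that $\alpha_1|w|^2-Q\notin\mathcal K$. Separation then gives a linear functional $\pE$, nonnegative on $\mathcal K$, with $\pE|w|^2=1$ and $\pE Q\ge\alpha_1$.

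For $|J|\le d$ and $\pi\in\{0,1\}^J$, let $\chi_\pi$ be the indicator that $b$ equals $\pi$ on $J$. Set $W_\pi=\pE[\chi_\pi ww^\top]\succeq0$ and $p_\pi=\tr W_\pi$, so that $\sum_\pi p_\pi=1$. Patterns with $p_\pi=0$ have $W_\pi=0$ and are omitted. Put
\[
\rho_\pi=W_\pi/p_\pi,\qquad\Psi(J)=\sum_\pi p_\pi\|\rho_\pi\|_F^2\in[0,1].
\]
There is a set $J$ with $|J|\le d-1$ such that $\Psi(J\cup\{a\})-\Psi(J)\le1/d$ for every $a$. Otherwise $d$ greedy additions would push $\Psi$ above one. Fix this $J$, and write $\pi x$ for $\pi$ extended by $b_a=x$. Since $W_\pi=W_{\pi0}+W_{\pi1}$,
\[
\Psi(J\cup\{a\})-\Psi(J)=\sum_\pi\sum_{x\in\{0,1\}}p_{\pi x}\|\rho_{\pi x}-\rho_\pi\|_F^2 .
\]
With $m_{\pi a}=p_{\pi1}/p_\pi$, the Cauchy--Schwarz inequality gives
\[
\Big\|\pE[b_aww^\top]-\sum_\pi m_{\pi a}W_\pi\Big\|_F\le\sum_\pi p_{\pi1}\|\rho_{\pi1}-\rho_\pi\|_F\le d^{-1/2}.
\]
Each $m_{\pi a}$ lies in $[0,1]$. Also $\sum_am_{\pi a}\le s$, because $(s-\sum_ab_a)\chi_\pi|w|^2\in\mathcal K$. So $(m_{\pi a})_a$ is a convex combination of indicators of sets of size at most $s$, and therefore
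\[
\sum_{a\in A}u_au_a^\top+\sum_{a\notin A}m_{\pi a}u_au_a^\top\preceq h_1(s)I .
\]
It follows that $\pE Q\le h_1(s)\sum_\pi p_\pi+d^{-1/2}\sum_a|u_a|^2=h_1(s)+r/\sqrt d<\alpha_1$, a contradiction.

{\em Case (c).} We claim that
\begin{equation}\label{eq:omega}
\omega_1|w|^2-\sum_ab_a(u_a^\top w)^2\in\mathcal K .
\end{equation}
With $s\mu r/n_1$ in place of $\omega_1$, the left side equals
\[
\sum_ab_a\Big\{\frac{\mu r}{n_1}|w|^2-(u_a^\top w)^2\Big\}+\frac{\mu r}{n_1}\Big(s-\sum_ab_a\Big)|w|^2\in\mathcal K .
\]
For the other value, put $F=\sum_ab_a(u_au_a^\top-I/n_1)$ and $\lambda=\nu/n_1$. The definition of $\nu$ says that $\lambda|b|^2-\|F\|_F^2$ is a nonnegative quadratic form in $b\in\R^{n_1}$. If $\lambda=0$ then $F=0$. Otherwise, with $\rho=\sqrt{s\lambda}$,
\begin{align*}
2\rho\big(\rho|w|^2-w^\top Fw\big)={}&|\rho w-Fw|^2+\big(\|F\|_F^2|w|^2-|Fw|^2\big)\\
&+\big(\lambda|b|^2-\|F\|_F^2\big)|w|^2+\lambda\Big(s-\sum_ab_a\Big)|w|^2 .
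\end{align*}
Every term is in $\mathcal K$; for the second this is Lagrange's identity. Dividing by $2\rho$ and adding $(s-\sum_ab_a)|w|^2/n_1$ proves (\ref{eq:omega}).

Evaluating (\ref{eq:omega}) at the indicator of $S$ shows that $(h_1(0)+\omega_1)|w|^2-\sum_{a\in A}(u_a^\top w)^2$ is a nonnegative quadratic form. Add this form and $\sum_{a\in A}b_a(u_a^\top w)^2$ to (\ref{eq:omega}). The result is $(h_1(0)+2\omega_1)|w|^2-Q\in\mathcal K$.
\end{proof}

\begin{lem}\label{lem:line}
Let $\alpha\ge0$ be certified for $(\cU,M\cup S)$, with $\alpha+\eta\le1$. For all fixed $x,y\in\R^m$,
\[
(\alpha+\eta)|z-y|^2-|\Pi(z-y)|^2+\frac2\eta\Big\{\sum_{a\notin M}(1-b_a)(z_a-x_a)^2+\sum_{a\notin M\cup S}(y_a-x_a)^2\Big\}\in\cC_d .
\]
\end{lem}

\begin{proof}
Put $e=z-y$, $v=\Pi e$ and $\vartheta=\alpha+\eta$. Let $B$ be diagonal with entries $1$ on $M\cup S$ and $b_a$ elsewhere, and let $W=I-B$. Expanding and using $e^\top v=|v|^2$ gives
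\[
\vartheta|e|^2-|v|^2+\frac\vartheta\eta|We|^2
=\frac{|\vartheta e-Bv|^2}{\vartheta}+\frac{|\vartheta We-\eta v|^2}{\vartheta\eta}+\frac{\alpha|v|^2-|Bv|^2}{\vartheta}.
\]
This is in $\cC_d$ by (\ref{eq:cert}). As $\vartheta\le1$, we may raise the coefficient of $|We|^2$ to $1/\eta$. For $a\notin M\cup S$, put $\xi=z_a-x_a$ and $\xi'=y_a-x_a$. Then
\[
2(1-b_a)\xi^2+2\xi'^2-(We)_a^2=\{(1-b_a)(\xi+\xi')\}^2+2(b_a\xi')^2\in\cC_d .
\]
Add these relations with weight $1/\eta$. The remaining terms, with $a\in S\setminus M$, are squares.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $L^i$ and $L_j$ be the rows and columns of $L_0$. Let $b^{(i)}$ and $b_{(j)}$ flag their true outliers. Put $\delta_{\mathrm{r},i}^2=R^i(L^i,b^{(i)})$ and $\delta_{\mathrm{c},j}^2=R_j(L_j,b_{(j)})$. Each of these two families sums to at most $\delta^2$.

{\em A feasible point.} Let $\pE_i$ be evaluation at $(L^i,b^{(i)})$, and take $P=UU^\top$ and $\lambda_j=\delta_{\mathrm{c},j}^2$. The matrix in (\ref{eq:lmi}) is $(P,L_0)^\top(P,L_0)\succeq0$. Since $(I-P)L_j=0$, the function in (\ref{eq:col}) equals
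\[
\theta|z-L_j|^2-|P(z-L_j)|^2+\frac2\eta(R_j+\delta_{\mathrm{c},j}^2).
\]
It belongs to $\cC_d$ by Lemmas~\ref{lem:cert} and~\ref{lem:line}. At this point $\Phi\le2\delta^2$.

{\em The error bound.} Take any feasible point and put
\[
D=\sum_i\pE_i|z-L^i|^2,\qquad J=\tr\{L_0^\top(I-P)L_0\}.
\]
We have $\|Y-L_0\|_F^2\le D$, because $\pE_i(z_j-Y_{ij})^2\ge0$. We bound $J$ from both sides.

Evaluate (\ref{eq:col}) at $(L_j,b_{(j)})$ and sum over $j$. This gives
\begin{equation}\label{eq:lower}
J\ge(1-\alpha_1-\eta)D-\frac2\eta\Big(\delta^2+\sum_j\lambda_j\Big).
\end{equation}
Next test (\ref{eq:lmi}) against the vector $(L_0v,-v)$, for any $v\in\R^{n_2}$. This gives
\[
v^\top L_0^\top(I-P)L_0v\le|L_0v|^2-2(L_0v)^\top Yv+v^\top Gv=\sum_i\pE_i\{v^\top(z-L^i)\}^2 .
\]
Sum over the columns $v$ of $V$. The left sides add up to $J$, since $L_0=L_0VV^\top$. Applying $\pE_i$ to the function in Lemma~\ref{lem:line} for row $i$, we obtain
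\begin{equation}\label{eq:upper}
J\le\sum_i\pE_i|V^\top(z-L^i)|^2\le(\alpha_2+\eta)D+\frac2\eta\Big(\sum_i\pE_iR^i+\delta^2\Big).
\end{equation}
Together, (\ref{eq:lower}) and (\ref{eq:upper}) give $(g-2\eta)D\le(2/\eta)(\Phi+2\delta^2)$. Substituting $\eta=g/4$ finishes the proof.
\end{proof}

\subsection{Running Time}\label{app:time}

Let the input be rational and include a crude upper bound on $\delta$. Every column keeps a share at least $g$ of its squared norm on the observed entries that are not outliers. Hence $\|L_0\|_F\le(\|\PO X\|_F+\delta)/\sqrt g$.

Represent $\pE_i$ by its values on monomials, and members of $\cC_d$ by Gram matrices in the monomial basis. Let $\pE_*$ be the expectation under which $z$ is standard normal and $b$ is independent and uniform among vectors with at most $d$ ones. By inclusion--exclusion, a polynomial of degree $k$ in $b$ is determined by its values at vectors with at most $k$ ones, and its coefficients are at most $2^k$ times the largest such value. So the forms $\pE_*f^2$ on $\cF_d$ and $\pE_*(s-\sum_ab_a)f^2$ on $\cF_{d-1}$ have smallest eigenvalue at least $n^{-O(d+1)}$. In particular, the Gram matrices of any $f\in\cC_d$ have trace at most $n^{O(d+1)}\pE_*f$. This bounds the size of the feasible point constructed above.

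Relax (\ref{eq:col}) by adding $\zeta'(1+|z|^2)$. This weakens (\ref{eq:lower}) by only $\zeta'(n+\|L_0\|_F^2)$. By (\ref{eq:unit}) with $w=(1,z)$, the added term has Gram matrices with smallest eigenvalue at least $\zeta'n^{-O(d+1)}$. Now take a convex combination of the feasible point with $(\pE_i,P,\lambda_j)=(\pE_*,I,1)$, giving the latter a small weight. The result satisfies every semidefinite constraint strictly and has $\Phi\le2\delta^2+\zeta'$. The weight and all margins have polynomial bit length. The ellipsoid method (Gr\"otschel et al., 1988) therefore finds a feasible point of the relaxed program with $\Phi\le2\delta^2+2\zeta'$ in the stated time.

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
(a) Let $L$ have $r$ diagonal blocks of ones, each of order $2(t+2s)=n/(\mu r)$, and zeros elsewhere. Obtain $L'$ by replacing the first block by $xx^\top$, where $x$ is $+1$ on one half and $-1$ on the other. Both matrices have rank $r$ and are $\mu$-incoherent. So any $t+2s$ coordinates have leverage at most $1/2$. The matrices differ on two squares of order $t+2s$. Split the cyclic diagonals of each square into groups of $t$, $s$ and $s$. Declare the first group missing, report $L$ on the second, and report $L'$ on the third.

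(b) We reduce from {\sc Exact Cover} (Karp, 1972): given a $0$--$1$ matrix $A$ with rows $A_l$ and $m$ columns, decide whether $Ax=\mathbf 1$ has a solution $x\in\{0,1\}^m$. We may assume that $\varepsilon\le1/2$ is rational.

Let $r=2m$. Let $F$ be the matrix whose rows are the following vectors of $\R^r$: the zero vector; $e_a$ for $a\le2m$; $e_a+e_{m+a}$ for $a\le m$; and $(A_l,0)$ and $(0,A_l)$ for all $l$. Then $|Fw|\ge|w|$ for all $w$. Put $t=1/\lceil\|F\|_F^2/\varepsilon\rceil$. For invertible $Q$, let
\[
L(Q)=\begin{pmatrix}FF^\top&FQF^\top\\FQ^{-1}F^\top&FF^\top\end{pmatrix}
=\begin{pmatrix}F\\FQ^{-1}\end{pmatrix}\begin{pmatrix}F^\top&QF^\top\end{pmatrix}.
\]
The data consist of the two diagonal blocks $FF^\top$, together with those entries of the other two blocks that express the following equations:
\begin{enumerate}
\item[(i)] $Q$ agrees with $I$ outside the positions $(a,m+a)$ and $(m+a,a)$, $a\le m$;
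\item[(ii)] $(e_a+e_{m+a})^\top Q(e_a+e_{m+a})=2+t$ for $a\le m$;
\item[(iii)] $(A_l,0)\,Q\,(0,A_l)^\top=t$ for all $l$;
\item[(iv)] $(Q^{-1})_{aa}=1$ for $a\le m$.
\end{enumerate}
Write $Q_{a,m+a}=tx_a$ and $Q_{m+a,a}=ty_a$. Given (i), equations (ii)--(iv) say that $x_a+y_a=1$, $Ax=\mathbf 1$ and $x_ay_a=0$. So their solutions correspond exactly to the exact covers.

Suppose that an exact cover exists. Then $Q=I+tE$ with $E^2=0$ and $\|E\|\le1$, so $Q^{-1}=I-tE$. A vector in the column space of $L(Q)$ has the form $(Fw,FQ^{-1}w)$. The ratio $\rho$ of the norms of its two halves satisfies $|\rho-1|\le t\|F\|\le\varepsilon$. The function $\rho^2/(1+\rho^2)$ is $1$-Lipschitz, so each half carries a share at most $1/2+\varepsilon$. The missing entries of any column lie in one half. Hence $h_1(0)\le1/2+\varepsilon$. The same argument with $Q^\top$ bounds $h_2(0)$.

Conversely, let $L$ be a completion with both leverages below one. In the first half, the row and the column indexed by the zero vector are observed exactly on the first half. So restriction to the first half is injective on both the column space and the row space of $L$. Hence $L$ has the same rank $r$ as its first diagonal block. Every rank-$r$ matrix with these two diagonal blocks equals $L(Q)$ for some $Q$, because rank-$r$ factorizations of $FF^\top$ are unique up to a change of basis. Thus $L$ encodes an exact cover. The cover can be read off from any matrix within entrywise distance $t/3$ of $L$.
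\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

\begin{proof}
Index rows and columns by $\mathbb Z_8^k$. Declare $(x,y)$ missing when $x-y\in\{-1,1\}^k$, and let $H$ be the indicator matrix of the missing set. Then $H$ is the $k$-th Kronecker power of the adjacency matrix of the $8$-cycle. Its eigenvectors are the characters $\xi\in\mathbb Z_8^k$, with eigenvalues $\prod_l2\cos(\pi\xi_l/4)$.

Let $\Pi$ project onto the characters with at least $0.54k$ odd coordinates. It is real and commutes with $H$. Put $L_0=\Pi H$. This matrix is symmetric and translation invariant, so it is $1$-incoherent.

Whether $\xi$ is selected depends only on $\xi$ modulo $2$. Hence $\Pi_{xy}=0$ unless $x-y\in\{0,4\}^k$. Two missing positions in the same row or column differ by an element of $\{0,\pm2\}^k$. So the block of $\Pi$ on these positions is $\varepsilon_0I$, where Hoeffding's inequality gives
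\[
\varepsilon_0=\tr\Pi/n=\Pr\{\mathrm{Bin}(k,1/2)\ge0.54k\}\le e^{-2(0.04)^2k}\le\varepsilon .
\]
The range of $L_0$ lies in that of $\Pi$, so both leverages are at most $\varepsilon$.

In one coordinate, the absolute eigenvalues sum to $4\sqrt2$ over odd frequencies and to $4$ over even ones. The odd share is $2-\sqrt2>0.58$. Therefore
\[
\frac{\|(I-\Pi)H\|_*}{\|H\|_*}=\Pr\{\mathrm{Bin}(k,2-\sqrt2)<0.54k\}\le\varepsilon,\qquad\|L_0\|_*\ge(1-\varepsilon)\|H\|_* .
\]
The matrix $L_0-H=-(I-\Pi)H$ fits all observed entries exactly. Comparing with it shows that each estimator in the theorem has nuclear norm at most $\varepsilon\|H\|_*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

\begin{proof}
Let $\Delta_k=\|Z^{(k)}-L_0\|_F$. Then $\|W-L_0\|_F\le2\Delta_k$, so $\|W-L_0\|_*\le2\sqrt{2r}\,\Delta_k$. Comparing $Y$ with $L_0$ in Step 2 and using $\|N\|\le\gamma$,
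\[
\tfrac12\|\PO(Y-L_0)\|_F^2\le\langle N,Y-L_0\rangle+\gamma\|L_0-W\|_*-\gamma\|Y-W\|_*\le2\gamma\|L_0-W\|_* .
\]
Theorem~\ref{thm:stable} gives $\Delta_{k+1}^2\le(64/g^2)\cdot8\sqrt{2r}\,\gamma\Delta_k\le\Delta_*\Delta_k$. The claim follows by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}\label{app:random}

Put $\beta=\mu r$ and $q=\lceil10\log n\rceil$. We use two standard inequalities.

{\em Bernstein's inequality} (Tropp, 2012). Let $A_l$ be independent centered random matrices with dimensions at most $n$. Suppose that $\|A_l\|\le R$, $\|\sum\mathbb EA_lA_l^\top\|\le v$ and $\|\sum\mathbb EA_l^\top A_l\|\le v$. Then
\[
\Pr\Big\{\Big\|\sum A_l\Big\|\ge x\Big\}\le2n\exp\{-x^2/(2v+2Rx/3)\}.
\]
Consequently $C(\sqrt{v\log n}+R\log n)$ bounds $\|\sum A_l\|$ with probability at least $1-n^{-13}$, and it also bounds the $L^q$ norm of $\|\sum A_l\|$.

{\em The contraction principle} (Ledoux and Talagrand, 1991, Theorem 4.12). Let $\sigma_e$ be independent random signs, and let $x$ range over a bounded set of vectors. The $L^q$ norm of $\sup_x\big|\sum_e\sigma_e|x_e|\big|$ is at most twice that of $\sup_x|\sum_e\sigma_ex_e|$. Elsener and van de Geer (2018) also use contraction for robust matrix completion.

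\begin{proof}
{\em Step 1: the tiles.} Condition (\ref{eq:sample}) ensures that $K\ge1$, so $1/K\le C\beta\log n/(g^2n)$. Apply Bernstein's inequality with $R=v=K\beta/n$. With high probability,
\[
\Big\|K\sum_{a\in\mathcal I\cap A}u_au_a^\top-\sum_{a\in A}u_au_a^\top\Big\|\le\frac g{16}
\]
for every row group $\mathcal I$, where $A$ is either $[n]$ or the part of $M$ in one column. The same holds for column groups. By Chernoff's bound every group also has at most $2n/K$ members. Fix such a partition.

The leverages of $M$ within each tile are at most $(\alpha_k+g/16)/(1-g/16)\le\alpha_k+g/4$. So Theorem~\ref{thm:stable} applies to each tile with margin $g/2$. With $H=Y-L_0$, it gives
\begin{equation}\label{eq:tiles}
\|Z^{(k+1)}-L_0\|_\square\le\frac{16}g\sum_{e\notin M}|H_e| .
\end{equation}
Moreover, each tile of $UV^\top$ has Frobenius norm at most $2\sqrt r/K\le\kappa$. Thus, for all $H$,
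\begin{equation}\label{eq:norms}
|\langle UV^\top,H\rangle|\le\kappa\|H\|_\square,\qquad\|H\|_1\le\frac{2n}K\|H\|_\square=\frac{n\kappa}{\sqrt\beta}\|H\|_\square .
\end{equation}

{\em Step 2: a uniform deviation bound.} Let $\PTp H=(I-UU^\top)H(I-VV^\top)$ and $\PT H=H-\PTp H$. Put $\|H\|_\Diamond=\kappa\|H\|_\square+\|\PTp H\|_*$. Let $\xi_e$ be $-1$ at an outlier, $+1$ at any other observed entry, and $0$ elsewhere. Then $\mathbb E\xi_e=(1-2\tau)p$ for $e\notin M$. Define
\[
\Gamma=\sup_{\|H\|_\Diamond\le1}\Big|\sum_{e\notin M}(\xi_e-\mathbb E\xi_e)|H_e|\Big| ,
\]
and let $\Xi$ be the matrix with entries $\sigma_e|\xi_e|$. By (\ref{eq:norms}),
\[
|\langle\Xi,H\rangle|\le\|\PT\Xi\|_\infty\|H\|_1+\|\Xi\|\,\|\PTp H\|_*\le\Big(\frac n{\sqrt\beta}\|\PT\Xi\|_\infty+\|\Xi\|\Big)\|H\|_\Diamond .
\]
By symmetrization and contraction, the $L^q$ norm of $\Gamma$ is at most four times that of the last bracket.

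Bernstein's inequality applies to $\Xi$ with $R=1$ and $v=np$. Since $\|\PT(e_ie_j^\top)\|_F^2\le2\beta/n$, it applies to each entry of $\PT\Xi$ with $R=2\beta/n$ and $v=2p\beta/n$. Taking the maximum over the entries costs a factor $n^{2/q}\le2$ in $L^q$. As $np\ge\beta\log n$, the $L^q$ norm of $\Gamma$ is at most $C\sqrt{np\log n}$, with $C$ independent of $C_0$. Markov's inequality gives $\Gamma\le\gamma$ with probability at least $1-e^{-q}$. On this event,
\begin{equation}\label{eq:dev}
\sum_e\xi_e|H_e|+\gamma\|H\|_\Diamond\ge(1-2\tau)p\sum_{e\notin M}|H_e|\qquad\text{for all }H .
\end{equation}

{\em Step 3: contraction of the error.} Let $H=Y-L_0$, $\Delta_k=\|Z^{(k)}-L_0\|_\square$ and $\delta_1=\|N\|_1+c|\Omega|/4$. We compare each term of (\ref{eq:anchor}) at $Y$ with its value at $L_0$.

Since $|x|-c/2\le\phi_c(x)\le|x|$, the loss increases by at least $\sum_e\xi_e|H_e|-2\delta_1$, whatever the outlier values. By the subgradient inequality and (\ref{eq:norms}), the nuclear norm increases by at least $\|\PTp H\|_*-\kappa\|H\|_\square$. By the triangle inequality, $\|\cdot-Z^{(k)}\|_\square$ increases by at least $\|H\|_\square-2\Delta_k$. Optimality of $Y$ therefore gives
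\[
\sum_e\xi_e|H_e|+\gamma\|H\|_\Diamond\le4\gamma\kappa\Delta_k+2\delta_1 .
\]
Combining this with (\ref{eq:dev}) and (\ref{eq:tiles}),
\[
\Delta_{k+1}\le\frac{64\gamma\kappa}{g(1-2\tau)p}\Delta_k+\frac{32\delta_1}{g(1-2\tau)p}.
\]
The first coefficient is at most $C(\beta\log n)^{3/2}/\{g^3(1-2\tau)\sqrt{np}\}$, which is at most $1/2$ by (\ref{eq:sample}). Also $\Delta_0\le K\|L_0\|_F$. Hence $\Delta_k\le2^{-k}K\|L_0\|_F+64\delta_1/\{g(1-2\tau)p\}$. The second inequality in (\ref{eq:norms}) completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:patch}}\label{app:patch}

\begin{proof}
Put $x=\ell\mu r/n$. We may assume that $x\log n\le1$, since leverages never exceed one. Fix a column, and let $A_l$ be the sum of $u_au_a^\top$ over the positions that patch $l$ covers in it. These matrices are independent and positive semidefinite, with $\|A_l\|\le x$ and $\sum_l\mathbb EA_l\preceq qI$. The leverage of the missing set in this column is at most $\|\sum_lA_l\|$. Apply Bernstein's inequality with $R=v=x$, and take a union bound over all rows and columns.
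\end{proof}

\end{document}
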